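\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,braket}

\newtheorem{thm}{\bfseries Theorem}
\newtheorem{lem}[thm]{\bfseries Lemma}
\newtheorem{prop}[thm]{\bfseries Proposition}
\newtheorem{cor}[thm]{\bfseries Corollary}
\newtheorem{defn}[thm]{\bfseries Definition}
\newenvironment{proof}{\medskip\noindent{\scshape Proof:}}{\quad $\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\lprod}{\lambda_{\mathrm{prod}}}

\begin{document}

\begin{center}
{\bfseries\LARGE Limits of Entanglement and Rounding\\[1mm] in Quantum Relaxations:\\[2mm] Improving Lieb's Constant from 9 to 3.72}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bfseries Abstract:}
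A quantum relaxation of the maximum cut problem stores the variables in quantum random access codes (QRACs), optimizes a relaxed Hamiltonian, and rounds the state to a cut.
For the $(2,1)$- and $(3,1)$-QRACs used by Fuller et al.\ and the $(3,2)$-QRAC used by Teramoto et al., rounding keeps a fraction $r^{-2}$ of the gain over a random cut, where $r$ is the compression ratio.
We bound what better states and better rounding can add.
First, we prove that the largest eigenvalue of a traceless 2-local qubit Hamiltonian is at most $3.72$ times the best product-state energy.
The previous constant was Lieb's $9$, the singlet forces at least $3$, and Bravyi, Gosset, K\"onig and Temme asked whether $9$ is optimal.
With single-qubit codes, entanglement therefore multiplies the best expected gain of magic state rounding by at most $3.72$.
Second, for any QRAC with exact bias $\beta$, every relaxed state admits a graph-independent distribution of cuts that keeps a fraction $\beta^2/K$ of its gain, where $K<2.01$.
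The fraction $\beta^2$ cannot be exceeded if some decoding observable has both eigenvalues $\pm1$.
Our fraction improves on $r^{-2}$ for the $(3,1)$-QRAC, though not for the other two codes.
Both results are existence statements and do not give efficient algorithms.
\end{quote}

\section{Introduction}
\subsection{Backgrounds}
The number of available qubits restricts the instances on which quantum optimization algorithms can be run.
Quantum Random Access Optimization (QRAO), due to Fuller et al.~\cite{fuller}, eases this restriction by placing two or three variables of a maximum cut (MaxCut) instance in each qubit.
It searches for a high-energy state of a relaxed Hamiltonian and measures that state to obtain a cut.
Teramoto, Raymond, Wakakuwa and Imai~\cite{trwi} added two relaxations.
One places three variables in two qubits.
The other places two variables and their parity in one qubit, and keeps its compression ratio on dense graphs.

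The guarantees are simplest in terms of the \emph{gain}, the amount by which a cut value or an energy exceeds the value of a random cut~\cite{cw}.
For the $(3,1)$-, $(2,1)$- and $(3,2)$-QRACs, the expected gain of the rounded cut is exactly $r^{-2}$ times the gain of the state, where $r$ is the number of bits per qubit.
If the energy reaches the classical optimum, this gives the approximation ratios $\frac59$, $\frac58$ and $\frac{13}{18}$, and the factor $r^{-2}$ for the MaxCutGain problem~\cite{fuller,trwi}.
Hadfield~\cite{hadfield} showed for the two single-qubit codes that preparing such states efficiently on all instances would imply $\mathrm{NP}\subseteq\mathrm{BQP}$.

Once the Hamiltonian is fixed, only the state and the rounding can be improved.
The hope that entangled states improve the output is one of the motivations of~\cite{trwi}, and it is examined experimentally in~\cite{role}.
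This leads to two questions.
By what factor can an entangled state outperform the best product state?
What fraction of the relaxed gain can be turned into the gain of a cut?

For single-qubit codes, the first question concerns traceless 2-local Hamiltonians.
Lieb~\cite{lieb} proved in 1973 that the factor is at most $9$.
Bravyi, Gosset, K\"onig and Temme~\cite{bgkt} simplified the proof, allowed 1-local terms, and left open whether $9$ is optimal.
They observed a worst factor of about $3$ in numerical experiments with up to six qubits, and proved the constant $6$ for the weaker statement in which energies are compared in absolute value.
Slote, Volberg and Zhang~\cite{svz} recently studied lower-bound examples for the analogous constants at higher locality.
We know of no earlier improvement of the constant $9$ for general traceless 2-local Hamiltonians.

\subsection{Our Results}
We answer both questions up to small constant factors in the worst case.

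$(i)$ We lower Lieb's constant from $9$ to $3.72$ (Theorem~\ref{thm:lieb}), which answers the question of~\cite{bgkt}.
The bound applies to both relaxations of Fuller et al.\ and to the compression ratio preserving relaxation of Teramoto et al., before and after magic state rounding (Corollary~\ref{cor:ent}).
A six-vertex instance for the $(3,1)$-QRAC attains the factor $3$.

$(ii)$ Consider any QRAC whose success probability is exactly $\frac{1+\beta}{2}$ for every bit and every input.
We show that every relaxed state can be rounded, without looking at the graph, so that a fraction $\beta^2/K$ of its gain is kept, where $K<2.01$ (Corollary~\ref{cor:round}).
This rounding depends on a full description of the state, and we do not claim that it is efficient.
If a decoding observable has both eigenvalues $\pm1$, no graph-independent rounding guarantees more than $\beta^2$ (Proposition~\ref{prop:limit}).
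The three QRACs above have $\beta^2=1/r$, so their known factor is $\beta^4$, whereas the correct order over all such codes is $\beta^2$.

For the $(3,1)$-QRAC, result $(ii)$ raises the factor from $\frac19$ to $0.166$.
It also shows that magic state rounding recovers, in expectation, less than $0.67$ of the optimal gain on every instance and from every state.
For the $(2,1)$- and $(3,2)$-QRACs our factor is smaller than $r^{-2}$.
For the latter code, a simple separate argument places the best MaxCut approximation ratio of a graph-independent rounding between $0.732$ and $\frac56$, compared with $\frac{13}{18}\approx0.722$ in~\cite{trwi}.

The earlier bounds $9=3^2$ and $r^2$ come from measuring every qubit or code block, so a loss is incurred at both ends of each interaction.
Our proofs use no measurement.
We expand a top eigenvector around its closest product state, and observe that the amplitudes of double excitations form a matrix of operator norm at most one.
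The methods developed for Grothendieck's inequality by Rietz~\cite{rietz}, Krivine~\cite{krivine} and Haagerup~\cite{haagerup} can then be applied to this matrix, although the interaction graph need not be bipartite.

\section{Preliminaries}
\subsection{Traceless 2-Local Hamiltonians}
Let $\sigma_u^1,\sigma_u^2,\sigma_u^3$ be the Pauli operators $X,Y,Z$ on qubit $u$.
A \emph{traceless 2-local Hamiltonian} is an operator
\begin{equation}
H=\sum_u\sum_{k=1}^3h_u(k)\,\sigma_u^k+\sum_{u<v}\sum_{k,l=1}^3J_{uv}(k,l)\,\sigma_u^k\sigma_v^l,
\label{eq:H}
\end{equation}
where $h_u\in\mathbb{R}^3$ and $J_{uv}\in\mathbb{R}^{3\times3}$.
The pure product state with unit Bloch vectors $z=(z_u)$ has energy
\[
F(z):=\sum_uh_u^Tz_u+\sum_{u<v}z_u^TJ_{uv}z_v.
\]
We write $\lprod(H)$ for the maximum of $F$ and $\lambda_{\max}(H)$ for the largest eigenvalue.
Since $F$ has mean zero for independent uniform $z_u$, we have $0\le\lprod(H)\le\lambda_{\max}(H)$.
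The norm of a matrix always means its operator norm.

\subsection{Quantum Relaxation Based Optimization Algorithms}
\begin{defn}
An $(m,n)$-QRAC with exact bias $\beta\in(0,1]$ consists of $n$-qubit states $\rho_x$, $x\in\{\pm1\}^m$, and Hermitian decoding observables $P_1,\dots,P_m$ of norm at most one, such that $\Tr[P_k\rho_x]=\beta x_k$ for all $k$ and $x$.
\end{defn}
The $(2,1)$-QRAC has observables $X,Z$, and the $(3,1)$-QRAC has $X,Y,Z$~\cite{antv}.
The $(3,2)$-QRAC has observables $2X',2Y',2Z'$ in the notation of~\cite{trwi}.
In these three cases $\beta^2=n/m=1/r$, and each observable has eigenvalues $\pm1$.

Take a graph with vertex set $V$, edge weights $w_{ij}\ge0$ and total weight $W>0$.
A cut $z\in\{\pm1\}^V$ has value $\frac W2+\gain(z)$, where $\gain(z):=-\frac12\sum_{i<j}w_{ij}z_iz_j$.
The maximum cut value is written $\OPT=\frac W2+\gain^*$.

An \emph{assignment} places the vertices at distinct positions of $n$-qubit blocks, with $m$ positions per block.
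A graph is \emph{compatible} with the assignment if each edge joins different blocks.
Let $A_i$ be the decoding observable for the position of vertex $i$, acting on its block.
The relaxed Hamiltonian and the gain of a state $\rho$ are
\[
H_{relax}:=\frac12\sum_{i<j}w_{ij}\left(I-\beta^{-2}A_iA_j\right),\qquad
\gain(\rho):=\Tr[H_{relax}\rho]-\frac W2.
\]
The product of the code states of a cut $z$ has gain equal to $\gain(z)$.
The guarantees in~\cite{fuller,trwi} assume a state with
\begin{equation}
\gain(\rho)\ge\gain^*.
\label{eq:premise}
\end{equation}

The compression ratio preserving relaxation of~\cite{trwi} assigns $X$ and $Y$ to the two vertices of each qubit and has $\beta^2=\frac13$.
It also allows an edge inside a qubit, and replaces $3A_iA_j$ by $\sqrt3Z$ for that edge.
For this relaxation and those using the $(2,1)$- and $(3,1)$-QRACs, the operator $H_{relax}-\frac W2I$ has the form~\eqref{eq:H}.
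We call these three the \emph{single-qubit relaxations}.

A \emph{graph-independent rounding} is any map from an assignment and a full description of $\rho$ to a probability distribution of cuts.
There is no restriction on its running time.
One run of magic state rounding~\cite{fuller,trwi} or of simultaneous rounding~\cite{trwi} is an example.
These algorithms measure each block with a fixed POVM and read the vertices of the block from the outcome.
Choosing the best of several runs uses the graph, and all our statements about rounding concern the expectation of one run.

\subsection{Gaussian Rounding and Matchings}
We write $P\circ Q$ for the entrywise product of matrices.
By Schur's theorems, it preserves positive semidefiniteness and satisfies $\|P\circ Q\|\le\|P\|\|Q\|$.

Let $g,g'$ be jointly Gaussian standard vectors with $\E[g'g^T]=qI$.
If $f$ is a Hermite component of degree $l$, Mehler's formula gives $\E[f(g')\mid g]=q^lf(g)$.
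In dimension one, Plackett's identity~\cite{plackett} gives
\begin{equation}
\mathrm{Cov}\bigl(\sgn(g+\theta),\sgn(g'+\theta)\bigr)
=\frac2\pi\int_0^{\arcsin q}\exp\left(-\frac{\theta^2}{1+\sin\varphi}\right)d\varphi.
\label{eq:plackett}
\end{equation}
For $\theta=0$ this is $\frac2\pi\arcsin q$.
We also need the complex counterpart of this special case.

\begin{prop}[Haagerup~\cite{haagerup}; see also Sections 2 and 3 of~\cite{flz}]
\label{prop:haagerup}
There is a bijection $\chi$ of the closed complex unit disc with the following properties.
If $(g,g')$ is a circularly symmetric complex Gaussian pair with unit variances and $\E[g\overline{g'}]=q$, then
\[
\E\left[\frac{g}{|g|}\cdot\frac{\overline{g'}}{|g'|}\right]=\chi(q).
\]
Moreover, $\chi^{-1}(y)=\sum_{k\ge0}\eta_k\,y|y|^{2k}$ with real, absolutely summable $\eta_k$.
The number $c_0\in(0,1)$ defined by $\sum_k|\eta_k|c_0^{2k+1}=1$ satisfies $1/c_0<1.405$.
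\end{prop}

\begin{prop}[Edmonds~\cite{edmonds}]
\label{prop:edmonds}
A nonnegative weighting of the edges of a graph is a convex combination of matchings if and only if the total weight at each vertex is at most $1$ and the total weight inside each odd vertex set $U$ is at most $\frac{|U|-1}{2}$.
\end{prop}

\section{Theoretical Limits of Quantum Relaxations}
\subsection{The Closest Product State}
Let $\psi$ be a unit vector in a tensor product $\bigotimes_u\mathcal{H}_u$ of finitely many finite-dimensional spaces.
Choose unit vectors $\phi_u\in\mathcal{H}_u$ such that $\phi=\bigotimes_u\phi_u$ maximizes $|\braket{\psi|\phi}|$.
The maximum is positive, since product vectors span the space.

Let $T_u$ be the orthogonal complement of $\phi_u$, and let $T=\bigoplus_uT_u$.
For $t\in T_u$, let $\phi[t]$ be $\phi$ with the factor $\phi_u$ replaced by $t$.
For $t\in T_u$ and $t'\in T_v$ with $u\ne v$, define $\phi[t,t']$ by making both replacements, and set
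\[
B(t,t'):=\frac{\braket{\psi|\phi[t,t']}}{\braket{\psi|\phi}}.
\]
Set $B(t,t'):=0$ when $u=v$, and extend $B$ to a symmetric complex bilinear form on $T$.

\begin{lem}
\label{lem:closest}
We have $\braket{\psi|\phi[t]}=0$ for all $u$ and $t\in T_u$.
We also have $|B(t,t')|\le\|t\|\|t'\|$ for all $t,t'\in T$.
\end{lem}
\begin{proof}
Fix $t=(t_u)\in T$ and put $L:=\sum_u\braket{\psi|\phi[t_u]}/\braket{\psi|\phi}$.
For small complex $\varepsilon$, compare $\phi$ with the product vector $\bigotimes_u(\phi_u+\varepsilon t_u)$.
Maximality gives
\[
\left|1+\varepsilon L+\frac{\varepsilon^2}{2}B(t,t)+O(|\varepsilon|^3)\right|^2
\le\prod_u\left(1+|\varepsilon|^2\|t_u\|^2\right)
=1+|\varepsilon|^2\|t\|^2+O(|\varepsilon|^4).
\]
The phase of $\varepsilon$ is arbitrary.
The first-order terms therefore give $L=0$, which proves the first claim.
The second-order terms then give $|B(t,t)|\le\|t\|^2$.
For unit vectors $t,t'$, polarization yields
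$|B(t,t')|\le\frac14(\|t+t'\|^2+\|t-t'\|^2)=1$.
\end{proof}

Let $A$ and $A'$ be Hermitian operators on different factors $u$ and $v$.
Write $A\phi_u=x\phi_u+t$ and $A'\phi_v=x'\phi_v+t'$, with $x,x'$ real, $t\in T_u$ and $t'\in T_v$.
Lemma~\ref{lem:closest} gives
\begin{equation}
\frac{\braket{\psi|A|\phi}}{\braket{\psi|\phi}}=x,\qquad
\frac{\braket{\psi|AA'|\phi}}{\braket{\psi|\phi}}=xx'+B(t,t').
\label{eq:weak}
\end{equation}
If $\psi$ is an eigenvector of a Hermitian operator $H$, its eigenvalue is
\begin{equation}
\lambda=\re\frac{\braket{\psi|H|\phi}}{\braket{\psi|\phi}}.
\label{eq:eigen}
\end{equation}
For a 2-local $H$, the eigenvalue is thus determined by $\phi$ and $B$.
The first claim of Lemma~\ref{lem:closest} is familiar from the generalized Schmidt decomposition~\cite{chs}, and~\eqref{eq:eigen} is the projected energy formula of quantum chemistry.
What makes them useful here is the norm bound on $B$.

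\subsection{The Advantage of Entanglement}
Fix $H$ as in~\eqref{eq:H}, and write $\lambda=\lambda_{\max}(H)$ and $\Gamma=\lprod(H)$.
Apply the previous subsection to a top eigenvector.
Single-qubit unitaries preserve $\lambda$, $\Gamma$ and the form~\eqref{eq:H}, so we may assume $\phi_u=\ket0$ for all $u$.
Put $b_{uv}:=\overline{B(\ket1_u,\ket1_v)}$.
By Lemma~\ref{lem:closest}, the matrix $b$ is complex symmetric with zero diagonal, and $\|b\|\le1$.

For $y\in\mathbb{C}$, define
\[
M(y):=\begin{pmatrix}\re y&\im y\\ \im y&-\re y\end{pmatrix}.
\]
This matrix is $|y|$ times an orthogonal matrix.
Since $X\ket0=\ket1$, $Y\ket0=i\ket1$ and $Z\ket0=\ket0$, Equations~\eqref{eq:weak} and~\eqref{eq:eigen} give
\begin{equation}
\lambda=F_0+S,\qquad
S:=\sum_{u<v}\sum_{k,l=1}^2J_{uv}(k,l)\,M(b_{uv})_{kl},
\label{eq:split}
\end{equation}
where $F_0:=\sum_uh_u(3)+\sum_{u<v}J_{uv}(3,3)$ is the energy of $\phi$.
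We bound $F_0$ and $S$ by constructing two random product states.
Both start from the following Gaussian vectors.

\begin{lem}
\label{lem:gauss}
Let $R$ be complex symmetric with zero diagonal and $\|R\|\le1$.
There are jointly Gaussian vectors $g_u\in\mathbb{R}^2$, each standard, with $\E[g_ug_v^T]=M(R_{uv})$ for $u\ne v$.
\end{lem}
\begin{proof}
Identify $\mathbb{R}^2$ with $\mathbb{C}$.
The quadratic form of the proposed covariance matrix at a complex vector $t$ is $\|t\|^2+\re(t^T\overline{R}t)$, which is nonnegative.
\end{proof}

The first product state has its Bloch vectors on the equator.

\begin{lem}
\label{lem:equator}
$S\le2.81\,\Gamma$.
\end{lem}
\begin{proof}
Let $R_{uv}:=\chi^{-1}(c_0b_{uv})$.
Then $R=\sum_k\eta_kc_0^{2k+1}\,b\circ(b\circ\overline b)^{\circ k}$, so $\|R\|\le1$ by Schur's inequality and the definition of $c_0$.
The matrix $R$ is symmetric with zero diagonal.
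Take $g_u$ from Lemma~\ref{lem:gauss} and regard it as a complex number.
For $u\ne v$,
\[
\E|g_u|^2=2,\qquad \E[g_u^2]=0,\qquad \E[g_ug_v]=2R_{uv},\qquad \E[g_u\overline{g_v}]=0.
\]
Thus $(g_u,\overline{g_v})/\sqrt2$ is a circularly symmetric pair with correlation $R_{uv}$.
Put $\zeta_u:=g_u/|g_u|$.
Proposition~\ref{prop:haagerup} gives $\E[\zeta_u\zeta_v]=c_0b_{uv}$, and circular symmetry gives $\E[\zeta_u\overline{\zeta_v}]=0$ and $\E[\zeta_u]=0$.
The real vectors $(\re\zeta_u,\im\zeta_u)$ therefore have mean zero and cross-covariances $\frac{c_0}{2}M(b_{uv})$.
With $z_u:=(\re\zeta_u,\im\zeta_u,0)$ we obtain $\Gamma\ge\E F(z)=\frac{c_0}{2}S$.
Finally, $2/c_0<2.81$.
\end{proof}

Since $F_0\le\Gamma$, this already proves $\lambda\le3.81\,\Gamma$.
The second product state shows that the bounds on $F_0$ and $S$ cannot both be tight.
Its error terms are controlled by the next lemma.

\begin{lem}
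\label{lem:matching}
$\sum_{u<v}|b_{uv}|^2\|J_{uv}\|\le\frac32\Gamma$.
\end{lem}
\begin{proof}
Fix a matching of the qubits.
For each matched pair $u<v$, choose unit vectors with $z_u^TJ_{uv}z_v=\|J_{uv}\|$ and multiply both by a uniform random sign, independently for different pairs.
Give the unmatched qubits independent uniform Bloch vectors.
All terms of $F$ outside the matching have mean zero.
Hence the sum of $\|J_{uv}\|$ over any matching is at most $\Gamma$.

Since $\|b\|\le1$, we have $\sum_v|b_{uv}|^2\le1$ for every $u$.
The weights $\frac23|b_{uv}|^2$ thus have total at most $\frac{|U|}{3}\le\frac{|U|-1}{2}$ inside any set $U$ with $|U|\ge3$.
By Proposition~\ref{prop:edmonds}, they are a convex combination of matchings.
\end{proof}

Define the constants
\[
\nu:=\int_0^\infty\frac{e^{-s}}{\sqrt{1+s}}\,ds=e\sqrt\pi\,\mathrm{erfc}(1)=0.757872\ldots,\qquad
\kappa:=\frac{1-\nu/2}{\sqrt2},
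\]
and $\delta:=1-\nu^2-2\kappa^2$.
They satisfy $0.5743<\nu^2<0.5744$, $0.1928<\kappa^2<0.1929$ and $\delta<0.04$.

\begin{lem}
\label{lem:tilt}
$\nu^2F_0+\kappa^2S\le\left(1+\frac32\delta\right)\Gamma$.
\end{lem}
\begin{proof}
For $g\in\mathbb{R}^2$, consider the unit vector
\[
f(g):=\frac{(g,\sqrt2)}{\sqrt{\|g\|^2+2}}\in\mathbb{R}^3.
\]
Let $g$ be standard Gaussian, so that $s=\|g\|^2/2$ is exponential with mean one.
The third coordinate of $f$ is even and has mean $\nu$.
The first two coordinates are odd.
By rotational symmetry, their covariance with $g$ is the identity matrix multiplied by
\[
\frac1{\sqrt2}\,\E\frac{s}{\sqrt{1+s}}=\frac{\E\sqrt{1+s}-\nu}{\sqrt2}=\kappa,
\]
where integration by parts gives $\E\sqrt{1+s}=1+\nu/2$.
Consequently
\[
f(g)=(\kappa g,\nu)+\xi(g),
\]
where $\xi$ has only Hermite components of degree at least two, and $\E\|\xi(g)\|^2=\delta$.

Take $g_u$ from Lemma~\ref{lem:gauss} with $R=b$.
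For each pair $u\ne v$, the cross-covariance is $|b_{uv}|I$ after an orthogonal change of variables in $g_u$.
Mehler's formula therefore bounds the $L^2$ norm of $\E[\xi(g_v)\mid g_u]$ by $|b_{uv}|^2\sqrt\delta$.
By the Cauchy--Schwarz inequality,
\[
\left|\E\left[\xi(g_u)^TJ_{uv}\,\xi(g_v)\right]\right|\le\delta\,|b_{uv}|^2\|J_{uv}\|.
\]
Also, $\xi(g_u)$ is orthogonal to every affine function of $g_v$, because $\E[g_v\mid g_u]$ is linear in $g_u$.

Let $\epsilon\in\{\pm1\}$ be one further independent sign with mean $\nu$, and set $z_u:=\epsilon f(g_u)$.
This sign leaves the 2-local terms unchanged and gives $\E[z_u]=(0,0,\nu^2)$.
Hence
\[
\Gamma\ge\E F(z)\ge\nu^2F_0+\kappa^2S-\delta\sum_{u<v}|b_{uv}|^2\|J_{uv}\|.
\]
Lemma~\ref{lem:matching} completes the proof.
\end{proof}

\begin{thm}
\label{thm:lieb}
Every traceless 2-local qubit Hamiltonian $H$ satisfies
\[
\lambda_{\max}(H)\le3.72\,\lprod(H).
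\]
\end{thm}
\begin{proof}
By~\eqref{eq:split} and Lemmas~\ref{lem:equator} and~\ref{lem:tilt},
\[
\nu^2\lambda=(\nu^2F_0+\kappa^2S)+(\nu^2-\kappa^2)S
\le(1.06+0.3816\cdot2.81)\,\Gamma\le2.133\,\Gamma.
\]
The claim follows from $2.133/0.5743<3.72$.
\end{proof}

Applied to $H$ and $-H$, the theorem also lowers the constant $6$ in the absolute-value bound of~\cite{bgkt} to $3.72$.
For quantum relaxations it gives the following.

\begin{cor}
\label{cor:ent}
Consider any instance of one of the three single-qubit relaxations.
The largest gain of a state is at most $3.72$ times the largest gain of a product state.
The same holds for the expected gain of the cut produced by magic state rounding.
For the $(3,1)$-QRAC, neither constant can be replaced by a number below $3$.
\end{cor}
\begin{proof}
For the first claim, apply Theorem~\ref{thm:lieb} to $H_{relax}-\frac W2I$.
Magic state rounding measures the qubits independently, so its expected gain is $\Tr[H'\rho]$, where $H'$ is a sum over the edges of Hermitian operators on at most two qubits.
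The maximally mixed state is rounded to a uniformly random cut, so $\Tr[H']=0$.
Theorem~\ref{thm:lieb} applies to $H'$ as well.

For the last claim, place three disjoint edges of unit weight between two qubits, so that
\[
H_{relax}-\tfrac W2I=-\tfrac32(X_1X_2+Y_1Y_2+Z_1Z_2).
\]
The singlet has gain $\frac92$, and product states have gain at most $\frac32$.
Magic state rounding divides both numbers by $9$.
\end{proof}

\subsection{Rounding for an Arbitrary QRAC}
We now allow blocks of any finite dimension.
Let a finite set $V$ be partitioned into blocks, and call $\{i,j\}$ a \emph{cross pair} if $i$ and $j$ lie in different blocks.
We identify a family of real numbers indexed by cross pairs with a symmetric matrix whose diagonal blocks are zero.
Let $\mathcal{C}$ be the set of families $(\E[z_iz_j])$ arising from random vectors $z\in\{\pm1\}^V$.
This set is a convex polytope.

\begin{defn}
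A family $N$ indexed by cross pairs is dominated by $(d_i)_{i\in V}$ if there is a real symmetric block-diagonal matrix $D$ such that $D+N\succeq0$, $D-N\succeq0$, and $D_{ii}\le d_i$ for all $i$.
\end{defn}

Put $K_0:=\frac{\pi}{2\ln(1+\sqrt2)}=1.7822\ldots$.
Part (c) of the next lemma is Krivine's argument~\cite{krivine}, with domination taking the place of bipartiteness.

\begin{lem}
\label{lem:dom}
Let $N$ and $N'$ be dominated by $(d_i)$ and $(d'_i)$.
\begin{itemize}
\item[(a)] The families $N\pm N'$, $N\circ N'$ and $(c_ic_jN_{ij})$, for real $c_i$, are dominated by $(d_i+d'_i)$, $(d_id'_i)$ and $(c_i^2d_i)$, respectively. The rule for sums extends to series whose bounds are summable.
\item[(b)] If all $d_i\le1$, there are jointly Gaussian standard variables $g_i$ with $\E[g_ig_j]=N_{ij}$ on cross pairs.
\item[(c)] If all $d_i\le1$, then $N/K_0\in\mathcal{C}$.
\end{itemize}
\end{lem}
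\begin{proof}
For sums, add the matrices $D$ and $D'$.
For series, the sum of these positive semidefinite matrices converges because its diagonal does.
For scaling, multiply by $\mathrm{diag}(c_i)$ on both sides.
For products, the block structure gives $D\circ N'=N\circ D'=0$, so
\[
D\circ D'\pm N\circ N'=(D+N)\circ(D'\pm N')\succeq0.
\]

For (b), raise the diagonal entries of $D+N$ to one and use the result as the covariance matrix.
In particular, $|N_{ij}|\le1$.

For (c), let $c=\ln(1+\sqrt2)$.
By (a) and the Taylor series of the sine, $(\sin(cN_{ij}))$ is dominated by $\sinh c=1$.
Apply (b) to this family and take signs.
By~\eqref{eq:plackett}, the correlations are $\frac2\pi cN_{ij}=N_{ij}/K_0$.
\end{proof}

Define
\[
d_0:=\frac53-\frac{2\sqrt3}{\pi}=0.5640\ldots,\qquad K:=1+K_0d_0=2.005\ldots.
\]

\begin{lem}
\label{lem:combine}
Let $x\in[-1,1]^V$, and let $Q$ be dominated by $(1-x_i^2)$.
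Then the family $\frac1K(x_ix_j+Q_{ij})$ belongs to $\mathcal{C}$.
\end{lem}
\begin{proof}
Put $a_i:=\sqrt{1-x_i^2}$.
If $a_i=0$, domination forces row $i$ of $Q$ to vanish.
We can therefore write $Q_{ij}=a_ia_jN_{ij}$ with $N$ dominated by $1$.
We first construct random signs with means $x_i$, and then correct the error in their correlations.

Let $p:=\sqrt3/2$, and take Gaussian variables $g_i$ from Lemma~\ref{lem:dom}(b) applied to $pN$.
Choose $\theta_i\in[-\infty,\infty]$ so that $z_i:=\sgn(g_i+\theta_i)$ has mean $x_i$.
Let $f_{i,l}$ be its coefficient of degree $l$ in the orthonormal Hermite basis.
Then $f_{i,1}=\sqrt{2/\pi}\,\omega_i$, where $\omega_i:=e^{-\theta_i^2/2}\in[0,1]$.
Put $\tau:=2p/\pi=\sqrt3/\pi$.
By Mehler's formula, the error on a cross pair is
\begin{align*}
\Delta_{ij}&:=x_ix_j+Q_{ij}-\E[z_iz_j]\\
&=(a_ia_j-\tau\omega_i\omega_j)N_{ij}-\sum_{l\ge2}p^lf_{i,l}f_{j,l}N_{ij}^l.
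\end{align*}
We claim that $\Delta$ is dominated by $d_0$.

Expanding the right-hand side verifies the identity
\[
a_ia_j-\tau\omega_i\omega_j
=\frac{(a_i-\tau\omega_i)(a_j-\tau\omega_j)-\tau(a_i-\omega_i)(a_j-\omega_j)}{1-\tau}.
\]
Write $v_i(q):=\sum_{l\ge1}q^lf_{i,l}^2$.
By Lemma~\ref{lem:dom}(a), $\Delta$ is dominated by the numbers
\begin{align}
d_i&:=\frac{(a_i-\tau\omega_i)^2+\tau(a_i-\omega_i)^2}{1-\tau}+v_i(p)-\tau\omega_i^2\notag\\
&=a_i^2+v_i(p)-2\tau\omega_i^2+\frac{2\tau}{1-\tau}(a_i-\omega_i)^2.
\label{eq:di}
\end{align}

Fix $i$ and drop the subscript from $a_i$, $v_i$ and $\omega_i$.
We have $v(1)=a^2$, and~\eqref{eq:plackett} gives
\[
v(q)=\frac2\pi\int_0^{\arcsin q}\omega^{2/(1+\sin\varphi)}\,d\varphi\qquad(0\le q\le1).
\]
For $y\in[1,2]$, monotonicity and convexity in $y$ give
\[
\omega^2\le\omega^y\le\omega^2+(2-y)\,\omega(1-\omega).
\]
The integral of $1/(1+\sin\varphi)$ equals $1$ over $[0,\frac\pi2]$ and $\sqrt3-1$ over $[0,\frac\pi3]$.
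Since $\arcsin p=\frac\pi3$, it follows that
\begin{align}
\omega^2\le a^2&\le\omega^2+\left(2-\frac4\pi\right)\omega(1-\omega),\label{eq:a}\\
v(p)&\le\frac23\omega^2+\left(\frac43-\frac{4(\sqrt3-1)}{\pi}\right)\omega(1-\omega).\notag
\end{align}
Adding the upper bounds yields
\[
a^2+v(p)-2\tau\omega^2\le d_0\omega^2+2d_0\,\omega(1-\omega)=d_0-d_0(1-\omega)^2.
\]
Equation~\eqref{eq:a} also gives $0\le a-\omega\le(1-\frac2\pi)(1-\omega)$.
Since
\[
\frac{2\tau}{1-\tau}\left(1-\frac2\pi\right)^2<0.33<d_0,
\]
the last term of~\eqref{eq:di} is at most $d_0(1-\omega)^2$.
Hence $d_i\le d_0$, as claimed.

By Lemma~\ref{lem:dom}(c), $\Delta/(K_0d_0)\in\mathcal{C}$.
Therefore
\[
\frac{x_ix_j+Q_{ij}}{K}=\frac1K\,\E[z_iz_j]+\frac{K_0d_0}{K}\cdot\frac{\Delta_{ij}}{K_0d_0}
\]
is a convex combination of two points of $\mathcal{C}$.
\end{proof}

\begin{thm}
\label{thm:corr}
Give each block a finite-dimensional Hilbert space.
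For each $i\in V$, let $A_i$ be a Hermitian operator of norm at most one on the block of $i$.
For every joint state $\rho$ there is a random vector $z\in\{\pm1\}^V$ such that
\[
\E[z_iz_j]=\frac1K\Tr[A_iA_j\rho]
\]
for all cross pairs, where $K<2.01$ is the constant above.
\end{thm}
\begin{proof}
Since $\mathcal{C}$ is closed and convex, by the separation theorem it suffices to prove
\begin{equation}
\lambda_{\max}\Bigl(\sum J_{ij}A_iA_j\Bigr)\le K\max_{z\in\{\pm1\}^V}\sum J_{ij}z_iz_j
\label{eq:bell}
\end{equation}
for all real coefficients $J_{ij}$, where the sums run over cross pairs.

Apply Lemma~\ref{lem:closest} to a top eigenvector.
For $i$ in block $u$, write $A_i\phi_u=x_i\phi_u+t_i$ with $t_i\in T_u$.
Then $\|t_i\|^2\le1-x_i^2$.
By~\eqref{eq:weak} and~\eqref{eq:eigen}, the left-hand side of~\eqref{eq:bell} equals
\[
\sum J_{ij}(x_ix_j+Q_{ij}),\qquad Q_{ij}:=\re B(t_i,t_j).
\]
The matrix $D_{ij}:=\re\braket{t_i|t_j}$, with inner products taken in $T$, is block diagonal.
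For a real vector $c$ and $t:=\sum_ic_it_i$, Lemma~\ref{lem:closest} gives
\[
c^T(D\pm Q)c=\|t\|^2\pm\re B(t,t)\ge0.
\]
Thus $Q$ is dominated by $(1-x_i^2)$, and Lemma~\ref{lem:combine} implies~\eqref{eq:bell}.
\end{proof}

Inequality~\eqref{eq:bell} bounds the quantum violation of any Bell inequality built from two-body correlators, with any number of parties.
Already for two parties, the best constant is Grothendieck's constant, by Tsirelson's theorem~\cite{tsirelson}.
Davie's lower bound on that constant (see~\cite{flz}) shows that $K$ in Theorem~\ref{thm:corr} cannot be lowered below $1.67$.

\begin{cor}
\label{cor:round}
For every QRAC with exact bias $\beta$ there is a graph-independent rounding such that, for every assignment, state $\rho$ and compatible graph,
\[
\E[\gain(z)]=\frac{\beta^2}{K}\,\gain(\rho).
\]
Consequently $\gain^*\le\lambda_{\max}(H_{relax})-\frac W2\le K\beta^{-2}\gain^*$.
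For the $(3,1)$-QRAC, magic state rounding has expected gain less than $0.67\,\gain^*$ for every compatible graph and every state.
\end{cor}
\begin{proof}
We have $\gain(\rho)=-\frac{1}{2\beta^2}\sum_{i<j}w_{ij}\Tr[A_iA_j\rho]$, so the distribution in Theorem~\ref{thm:corr} satisfies the identity.
Its expected gain is at most $\gain^*$, which gives the upper bound on the eigenvalue.
The code state of an optimal cut gives the lower bound.
For the $(3,1)$-QRAC, magic state rounding has expected gain $\frac19\gain(\rho)\le\frac K3\gain^*$.
\end{proof}

\subsection{The Limit of Graph-Independent Rounding}
The last proposition shows that Corollary~\ref{cor:round} is optimal up to the factor $K$.
It also locates the ordinary approximation ratio.
Its second part is a direct application of Goemans--Williamson rounding~\cite{gw}, whose ratio is $\alpha_{GW}>0.8785$.
Rounding a relaxed state through its two-body correlations also appears in the work of Zhao and Rubin~\cite{zr}.

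\begin{prop}
\label{prop:limit}
Consider a QRAC with exact bias $\beta$ in which some $P_k$ has both eigenvalues $+1$ and $-1$.
The following guarantees refer to all assignments, compatible graphs and states satisfying~\eqref{eq:premise}.
\begin{itemize}
\item[(a)] No graph-independent rounding guarantees an expected gain of $c\cdot\gain^*$ with $c>\beta^2$, or an expected cut value of $c\cdot\OPT$ with $c>\frac{1+\beta^2}{2}$.
\item[(b)] Some graph-independent rounding guarantees an expected cut value of $\alpha_{GW}\frac{1+\beta^2}{2}\OPT$.
\end{itemize}
\end{prop}
\begin{proof}
For (a), place $\ell+2$ vertices at position $k$ of separate blocks, where $\ell\ge2$.
The other positions may be filled with isolated vertices.
Let $\rho$ be the product state with a $+1$ eigenvector of $P_k$ in the first block, a $-1$ eigenvector in the second, and their equal mixture in each remaining block.
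Any cut separates at most $\ell^2/4$ pairs of the last $\ell$ vertices.
The rounding of $\rho$ therefore separates some such pair $\{i,j\}$ with probability at most $\frac12+\frac1{2(\ell-1)}$.

Take the graph with the edge $\{1,2\}$ of weight $\beta^2$ and the edge $\{i,j\}$ of weight $1-\beta^2$.
Then $\OPT=W=1$ and $\gain(\rho)=\gain^*=\frac12$.
The expected gain of the rounded cut is at most $\frac{\beta^2}{2}+\frac{1-\beta^2}{2(\ell-1)}$.
Letting $\ell\to\infty$ proves both bounds.

For (b), the matrix $(\re\Tr[A_iA_j\rho])_{i,j\in V}$ is positive semidefinite with diagonal entries at most one.
Raise these entries to one, write the result as a Gram matrix of unit vectors, and cut the vectors by a random hyperplane.
By~\cite{gw}, the expected cut value is at least
\[
\alpha_{GW}\sum_{i<j}w_{ij}\frac{1-\Tr[A_iA_j\rho]}{2}=\alpha_{GW}\left(\frac W2+\beta^2\gain(\rho)\right).
\]
By~\eqref{eq:premise} and $W\ge\OPT$, the expression in parentheses is at least $\frac{1-\beta^2}{2}W+\beta^2\OPT\ge\frac{1+\beta^2}{2}\OPT$.
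\end{proof}

Table~\ref{tab:summary} collects the resulting intervals for the three QRACs.

\begin{table}[ht]
\centering
\caption{The best guarantee of a graph-independent rounding under assumption~\eqref{eq:premise}. Lower endpoints in bold improve on~\cite{fuller,trwi}.}
\label{tab:summary}
\medskip
\begin{tabular}{|l||c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{fraction of the optimal gain} & \multicolumn{2}{c|}{MaxCut approximation ratio}\\ \cline{2-5}
QRAC & \cite{fuller,trwi} & best possible & \cite{fuller,trwi} & best possible\\ \hline
$(3,1)$ & $1/9$ & $[\mathbf{0.166},\,1/3]$ & $0.555$ & $[\mathbf{0.585},\,2/3]$\\ \hline
$(2,1)$ & $1/4$ & $[1/4,\,1/2]$ & $0.625$ & $[\mathbf{0.658},\,3/4]$\\ \hline
$(3,2)$ & $4/9$ & $[4/9,\,2/3]$ & $0.722$ & $[\mathbf{0.732},\,5/6]$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}
\subsection{Summary of Results}
For traceless 2-local qubit Hamiltonians, the worst ratio between the largest eigenvalue and the best product-state energy lies between $3$ and $3.72$.
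The same interval contains the largest factor by which entanglement can raise the expected gain of $(3,1)$-QRAO with magic state rounding.
For a QRAC with exact bias $\beta$ and a decoding observable with both eigenvalues $\pm1$, the best MaxCutGain guarantee of a graph-independent rounding, under assumption~\eqref{eq:premise}, lies between $\beta^2/2.01$ and $\beta^2$.

\subsection{Future Directions}
\subsubsection{The Exact Constants}
We have not determined whether the optimal constant in Theorem~\ref{thm:lieb} is $3$, as the experiments of~\cite{bgkt} suggest.
Our proof uses only one coordinate of the eigenvalue equation, so the other coordinates may impose useful constraints on $B$.
We also do not know whether the optimal constant in Theorem~\ref{thm:corr} is Grothendieck's constant.
Any constant below $2$ would improve the gain factor for the $(2,1)$-QRAC.
An improvement for the $(3,2)$-QRAC along these lines needs a constant below $\frac32$, and must therefore use the particular observables of that code.

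\subsubsection{Efficient Rounding}
Magic state rounding and simultaneous rounding need one copy of the state and only local measurements.
The distribution in Corollary~\ref{cor:round} comes instead from a separation argument.
It remains open whether a fraction $\Omega(\beta^2)$ of the gain can be recovered for every code in polynomial time from polynomially many copies of the state.

\end{document}
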